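# ON ESSENTIAL MAXIMALITY OF TRANSLATED SUMS OF SUBDIFFERENTIALS AND MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. Soient $S$ et $T$ deux opérateurs maximaux monotones de type (D) sur un espace de Banach à dual séparable. Si $\operatorname{dom}T-\operatorname{dom}S$ a une enveloppe affine fermée, l'adhérence du graphe de $S+T(\cdot+y)$ est maximale monotone pour tout $y$ d'une partie dense de cet ensemble.

ABSTRACT. Let $S$ and $T$ be maximal monotone operators of type (D) on a Banach space $X$ with separable dual. If $\operatorname{dom}T-\operatorname{dom}S$ has a closed affine hull, then the norm closure of the graph of $S+T(\cdot+y)$ is maximal monotone for all $y$ in a dense subset of this set. No interior point is required. We obtain the corresponding formula for the subdifferentials of convex composite functions $f+g\circ(h+y)$ that are jointly lower semicontinuous. When $X$ is only separable, the results hold with a sequential norm$\times$weak$^*$ closure. In its parametric form, the norm closure theorem characterizes both the spaces with separable dual and the closed convex sets with closed affine hull.

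## 1. Introduction.

Let $f$ and $g$ be proper lower semicontinuous convex functions on a Banach space $X$, and put $D=\operatorname{dom}g-\operatorname{dom}f$. Attouch and Brézis [3] proved that $\partial(f+g)=\partial f+\partial g$ when $\mathbb R_+D$ is a closed subspace. This hypothesis has two parts: the affine hull of $D$ is closed, and zero lies in the core of $D$ relative to this hull. An interiority requirement also appears in the condition of Azé [4], in the locally convex condition by which Combari, Laghdir and Thibault [10] unified these results, and in the sum theorems for maximal monotone operators [1, 17, 22].

In finite dimension, interiority can always be restored by a small translation of $g$, since the relative interior of $D$ is dense in $D$. In infinite dimension the relative core may be empty. The positive cone of $L^p(0,1)$, $p<\infty$, is the usual example: it spans the space and has no core point. For such a set $D$, no translate of $g$ satisfies an interiority condition.

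This paper studies what closedness of the affine hull gives on its own. The question is suggested by Corollary 5 of [10], which is printed with closedness of the span as its only qualification. The core condition of the preceding proposition must be read into that corollary, as $f=\delta_{\{0\}}$ and $g(t)=-\sqrt t$ show. The printed hypothesis nevertheless yields a calculus. We prove that if $X^*$ is separable and $\operatorname{aff}D$ is closed, then
$$\partial\big(f+g(\cdot+y)\big)=\operatorname{cl}\big[\partial f+\partial g(\cdot+y)\big]\tag{1}$$
for all $y$ in a dense subset of $D$, where cl is the norm closure of the graph. One translation serves for all points and all subgradients.

The proof uses no potential. It applies to maximal monotone operators of type (D), and hence to all maximal monotone operators on a separable reflexive space. The conclusion is the nonlinear counterpart of essential self-adjointness of a sum. If the domain of one operator affinely spans the space, no condition on the domain of the other is needed.

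Earlier ways of avoiding interiority give results of a different kind. The conditions of [6, 8] assume that a sum of conjugate epigraphs is closed. The formulas of Hiriart-Urruty and Phelps [13], Attouch, Baillon and Théra [2] and Thibault [21], which are the closest to (1), need neither a qualification nor a translation. However, they use approximate subgradients, or subgradients of the two functions at different points, whereas the right side of (1) is the closure of the ordinary pointwise sum. Facial reduction [18] replaces the functions by restrictions. The idea of gaining regularity by perturbing the constraints is classical; see Clarke [9] for finitely many constraints, and the Brøndsted–Rockafellar theorem [7] for a single lower semicontinuous value function.

Section 2 collects the facts that we use. Section 3 shows that countably many approximate resolvent problems can be solved with a common value of a parameter, and Section 4 derives the calculus. Section 5 proves the two converses and shows that the closure in (1) cannot be removed, even in $\ell^2$.

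## 2. Notations and definitions.

Unless otherwise stated, all spaces are real Banach spaces. We write $\mathbb B_E$ for the closed unit ball of $E$, $\Gamma_0(E)$ for the proper lower semicontinuous convex functions on $E$, and $\delta_C$ for the indicator function of $C$. Products carry the $\ell^2$-sum norm, and operators are identified with their graphs. For $p=(x,x^*)\in E\times E^*$ put
$$\pi(p)=\langle x^*,x\rangle,\qquad r(p)=\tfrac12\|p\|^2+\pi(p)\ \ge\ \tfrac12(\|x\|-\|x^*\|)^2 .$$
The function $r$ is Lipschitz on bounded sets, and $r(x,-x^*)=0$ when $x^*\in\partial(\frac12\|\cdot\|^2)(x)$. Since $\pi(u+e)\le\pi(u)+\|u\|\|e\|+\frac12\|e\|^2$, we have, for all $p,q,a\in E\times E^*$,
$$r(p-a)-\pi(p-q)\ \ge\ \tfrac14\|p-a\|^2-2\|a-q\|^2 .\tag{2}$$

For a monotone operator $M\subset E\times E^*$ let
$$M^\mu=\{q:\ \pi(p-q)\ge0\ \text{ for all }p\in M\}.$$
Let $\operatorname{cl}M$ be the norm closure of $M$. Let $\operatorname{scl}M$ be the set of limits of sequences in $M$ that converge in norm in $E$ and weak$^*$ in $E^*$. Such sequences are bounded, so $\operatorname{scl}M$ is monotone and $\operatorname{cl}M\subset\operatorname{scl}M\subset M^\mu$.

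We call $M$ *essentially maximal* if $M^\mu=\operatorname{cl}M$, and *weakly essentially maximal* if $M^\mu=\operatorname{scl}M$. In each case this says exactly that the closure concerned is maximal monotone. It is then the only maximal monotone extension of $M$.

A maximal monotone operator $M$ is *of type* (D) if
$$\inf_{(x,x^*)\in M}\langle x^{**}-x,\,u^*-x^*\rangle\le0\qquad\text{for all }(x^{**},u^*)\in E^{**}\times E^* .$$
By [14], this is equivalent to the original definition of Gossez [12]. We use the following known results.

**Proposition 1.**

- (a) *Subdifferentials of functions in $\Gamma_0(E)$, and maximal monotone operators on reflexive spaces, are of type* (D) [12].
- (b) *A maximal monotone operator $M$ is of type* (D) *if and only if it is quasidense, that is, $\inf_{p\in M}r(p-a)=0$ for every $a\in E\times E^*$* [15, 19].
- (c) *If $M$ is of type* (D) *and $\varphi:E\to\mathbb R$ is convex and continuous, then $M+\partial\varphi$ is maximal monotone of type* (D) [19, 22].

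By its definition, type (D) is preserved by translations of the graph, positive multiples and isomorphic changes of variable. By (b), it is preserved by finite products.

**Lemma 1.** *Let $M$ be of type* (D) *with $(0,0)\in M$, and let $\varphi:E\to\mathbb R$ be convex and continuous with bounded sublevel sets. For every $\delta>0$ there are $x\in E$ and $w^*\in(M+\partial\varphi)(x)$ with $\|w^*\|\le\delta$. Moreover, every pair $(x,w^*)\in M+\partial\varphi$ satisfies*
$$\varphi(x)-\varphi(0)\le\langle w^*,x\rangle .\tag{3}$$

*Proof.* Inequality (3) follows from monotonicity and the subgradient inequality. For $t\ge1$ the operator $t(M+\partial\varphi)$ is quasidense, so some $(x,w^*)\in M+\partial\varphi$ satisfies $r(x,tw^*)\le\frac12$. Then $t\|w^*\|\le\|x\|+1$ and $\langle w^*,x\rangle\le\frac12$. By (3), $\|x\|$ is bounded independently of $t$. Take $t$ large. ∎

When $M$ is a subdifferential, Lemma 1 also follows from Ekeland's principle and the Moreau–Rockafellar rule. The formulas for convex functions below therefore do not depend on the theory of type (D).

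## 3. Simultaneous approximation.

Let $M$ be an operator of type (D) on $X\times Y$, and write its elements as $(x,y,x^*,y^*)$. As in Pennanen [16], we regard $y$ as a parameter and consider the *sections*
$$M_y=\{(x,x^*):\ (x,y,x^*,y^*)\in M\text{ for some }y^*\in Y^*\}.$$
They are monotone operators on $X$. Let $P(M)$ be the set of those $d\in Y$ for which there is $c\ge0$ with
$$\langle y^*,d-y\rangle\le\langle x^*,x\rangle+c\,(1+\|x\|+\|x^*\|+\|y\|)\quad\text{for all }(x,y,x^*,y^*)\in M.\tag{4}$$
This is a partial version of a construction of Coodey and Simons [11]. Monotonicity gives $\operatorname{proj}_Y(\operatorname{dom}M)\subset P(M)$. If $M=\partial\Phi$ with $\Phi\in\Gamma_0(X\times Y)$, then also $\operatorname{proj}_Y(\operatorname{dom}\Phi)\subset P(M)$. Indeed,
$$\langle y^*,d-y\rangle\le\Phi(u,d)-\Phi(x,y)+\langle x^*,x-u\rangle,$$
and $\Phi$ has a continuous affine minorant. Our qualification condition is

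$$(C.Q)\quad\text{some set } D \text{ with }\operatorname{proj}_Y(\operatorname{dom}M)\subset D\subset P(M)\text{ has a closed affine hull.}$$

It is preserved when the graph of $M$ is translated. In the next two lemmas we assume $(C.Q)$ and $0\in M$. Then $Z=\operatorname{aff}D$ is a closed subspace, and $\|y^*\|_Z$ denotes the norm of $y^*|_Z$.

The first lemma bounds individual multipliers by their weighted sum. It plays the part of the uniform boundedness estimate in the classical sum theorems (see [1]).

**Lemma 2.** *There is a constant $\kappa$ with the following property. Let $(x_n,y_n,x_n^*,y_n^*)\in M$ and $\varepsilon_n>0$ for $0\le n\le N$, and let $y\in Z$. Put $p_n=(x_n,x_n^*)$ and $s^*=\sum_n\varepsilon_ny_n^*|_Z$. Then, for every $j$,*
$$\varepsilon_j\|y_j^*\|_Z\le\kappa\Big[(1+\|y\|)\|s^*\|+\sum_n\varepsilon_n\big(1+\|p_n\|^2+\|y_n\|+\langle y_n^*,y_n-y\rangle^+\big)\Big].$$

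*Proof.* Let $K_m$ be the set of $d\in m\mathbb B_Z$ that satisfy (4) with $c=m$. These convex sets increase with $m$, contain zero and cover $D$. Hence $Z=\bigcup_m m(K_m-K_m)$. By Baire's theorem there are $m$ and $\rho>0$ such that the closure of the symmetric convex set $K_m-K_m$ contains $\rho\mathbb B_Z$. Put
$$\theta_n=\varepsilon_n\big[\|x_n\|\|x_n^*\|+m(1+\|x_n\|+\|x_n^*\|+\|y_n\|)+\langle y_n^*,y_n-y\rangle^+\big].$$
For $d\in K_m$, (4) gives $\varepsilon_n\langle y_n^*,d-y\rangle\le\theta_n$. For $d'\in K_m$ it follows that
$$\varepsilon_j\langle y_j^*,y-d'\rangle=\langle s^*,y-d'\rangle+\sum_{n\ne j}\varepsilon_n\langle y_n^*,d'-y\rangle\le(m+\|y\|)\|s^*\|+\sum_{n\ne j}\theta_n .$$
Add $\varepsilon_j\langle y_j^*,d-y\rangle\le\theta_j$ and take the supremum over $d$ and $d'$. We obtain
$$\rho\,\varepsilon_j\|y_j^*\|_Z\le(m+\|y\|)\|s^*\|+\sum_n\theta_n,$$
which gives the result with $\kappa$ depending only on $m$ and $\rho$. ∎

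If $|\cdot|_n$ is an equivalent norm on $X$, we use the same symbol for the associated norms on $X^*$ and $X\times X^*$, and we write $r_n$ for the associated function $r$.

**Lemma 3.** *For $0\le n\le N$, let $|\cdot|_n$ be an equivalent norm on $X$, let $\varepsilon_n>0$ and let $a_n\in X\times X^*$. Let $(b,b^*)\in Z\times Z^*$ and $\eta>0$. There are a single $y\in Z$ and elements $(x_n,y,x_n^*,y_n^*)\in M$ such that, with $p_n$ and $s^*$ as above,*
$$\sum_n\varepsilon_n\,r_n(p_n-a_n)+r(y-b,\,s^*-b^*)<\eta.\tag{5}$$

*Proof.* We give each index its own parameter $y_n$ and force $y_n=y$ by an exact penalty. On $E=(X\times Y)^{N+1}\times Z$, the product of $\varepsilon_0M,\dots,\varepsilon_NM$ and the zero operator of $Z$ is of type (D). Write $a_n=(u_n,u_n^*)$. For $L\ge0$ let $\psi_L=L\|\cdot\|+\frac12\|\cdot\|^2$ on $Y$. For $\xi=((x_n,y_n)_n,y)\in E$ put
$$\varphi_L(\xi)=\sum_n\varepsilon_n\big(\tfrac12|x_n-u_n|_n^2-\langle u_n^*,x_n\rangle\big)+\tfrac12\|y-b\|^2-\langle b^*,y\rangle+\sum_n\psi_L(y_n-y).$$

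Let $0<\delta\le1$. Apply Lemma 1 and compute $\partial\varphi_L$ by the rules for continuous convex functions. We get a point $\xi$, elements $(x_n,y_n,x_n^*,y_n^*)\in M$, and subgradients
$$j_n^*\in\partial(\tfrac12|\cdot|_n^2)(x_n-u_n),\qquad j^*\in\partial(\tfrac12\|\cdot\|^2)(y-b)\subset Z^*,\qquad w_n^*\in\partial\psi_L(y_n-y)$$
such that
$$\varepsilon_n\|x_n^*-u_n^*+j_n^*\|\le\delta,\qquad\|\varepsilon_ny_n^*+w_n^*\|\le\delta,\qquad\Big\|j^*-b^*-\sum_nw_n^*|_Z\Big\|\le\delta.\tag{6}$$
In particular,
$$\|s^*-b^*+j^*\|\le(N+2)\delta.\tag{7}$$

Since $\varphi_L\ge\varphi_0$ and $\varphi_L(0)=\varphi_0(0)$, (3) gives $\varphi_0(\xi)\le\varphi_0(0)+\|\xi\|$. The function $\varphi_0$ grows quadratically, so $\xi$ is bounded independently of $L$ and $\delta$. The same is then true of $j_n^*$ and $j^*$ and, by (6) and (7), of $x_n^*$ and $s^*$. Also
$$\langle w_n^*,y_n-y\rangle\ge\psi_L(y_n-y)\ge L\|y_n-y\|,\tag{8}$$
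so (6) gives $\varepsilon_n\langle y_n^*,y_n-y\rangle\le\|y_n-y\|$. Lemma 2 now yields $\varepsilon_n\|y_n^*\|_Z\le C$, with $C$ independent of $L$ and $\delta$. Thus $\|w_n^*\|_Z\le C+1$.

Take $L>C+1$. As $y_n-y\in Z$, (8) forces $y_n=y$ for every $n$. Finally, $r_n(x_n-u_n,-j_n^*)=0$ and $r(y-b,-j^*)=0$. By (6) and (7), the left side of (5) is $O(\delta)$. ∎

We pass to infinitely many problems by adding them one at a time with small weights, in the manner of the Borwein–Preiss principle [5]. Monotonicity takes the place of minimization in controlling each step.

**Theorem 1.** *Let $M$ be of type* (D) *on $X\times Y$ and satisfy $(C.Q)$. For $n\ge1$, let $|\cdot|_n$ be an equivalent norm on $X$, let $a_n\in X\times X^*$ and let $\delta_n>0$. Then the set of $y$ such that*
$$\inf_{p\in M_y}r_n(p-a_n)<\delta_n\qquad\text{for every }n\ge1$$
*is dense in $\operatorname{proj}_Y(\operatorname{dom}M)$.*

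*Proof.* After translating $M$ and the $a_n$, it suffices to assume $0\in M$ and to find such a $y$ with $\|y\|\le\gamma$, where $\gamma\in(0,1]$ is given.

We construct numbers $\varepsilon_n,\gamma_n\in(0,1]$ and, for each $N\ge0$, a system
$$(x_{n,N},\,y_N,\,x^*_{n,N},\,y^*_{n,N})\in M\qquad(0\le n\le N).$$
Write $p_{n,N}=(x_{n,N},x^*_{n,N})$ and $s_N^*=\sum_{n\le N}\varepsilon_ny^*_{n,N}|_Z$. Start with $\varepsilon_0=\gamma_0=1$ and the zero element of $M$. For $N\ge1$ we require:

- (i) $r_N(p-a_N)<\delta_N$ whenever $\|p-p_{N,N}\|\le\gamma_N$;
- (ii) $\|p_{n,N}-p_{n,N-1}\|\le2^{-N}\gamma_n$ for $n<N$, $\ \|y_N-y_{N-1}\|\le2^{-N}\gamma$ and $\|s_N^*-s_{N-1}^*\|\le2^{-N}$;
- (iii) $\varepsilon_N(1+\|p_{N,N}\|^2)\le2^{-N}$.

Suppose that stage $N-1$ is complete, and put $q=p_{0,N-1}$. For $\varepsilon\in(0,1]$ apply Lemma 3 with
$$\varepsilon_N=\varepsilon,\qquad\eta=\varepsilon^2,\qquad b=y_{N-1},\qquad b^*=s^*_{N-1}+\varepsilon\,y^*_{0,N-1}|_Z .$$
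For $n<N$ use the original norm and the target $p_{n,N-1}$. For $n=N$ use $|\cdot|_N$ and $a_N$. Let $y$, $p_n$, $y_n^*$, $s^*$ be the result. All terms of (5) are nonnegative, so $r_N(p_N-a_N)<\varepsilon$.

Apply monotonicity to the new and old elements of each index $n<N$, and to the new element of index $N$ and the old element of index $0$. The weighted sum of these inequalities is
$$\sum_{n<N}\varepsilon_n\pi(p_n-p_{n,N-1})+\varepsilon\,\pi(p_N-q)+\langle s^*-b^*,y-b\rangle\ge0 .$$
Subtract this from (5) and use (2) for the norm $|\cdot|_N$. We obtain
$$\tfrac12\sum_{n<N}\varepsilon_n\|p_n-p_{n,N-1}\|^2+\tfrac12\|y-b\|^2+\tfrac12\|s^*-b^*\|^2+\tfrac\varepsilon4|p_N-a_N|_N^2\le\varepsilon^2+2\varepsilon|a_N-q|_N^2 .$$
As $\varepsilon\to0$, the pair $p_N$ therefore stays bounded, while $p_n\to p_{n,N-1}$ for $n<N$, $y\to y_{N-1}$ and $s^*\to s^*_{N-1}$. A small enough $\varepsilon<\delta_N$ gives a system satisfying (ii) and (iii). Continuity of $r_N$ then provides $\gamma_N$ for (i).

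By (ii), $y_N$ converges to some $y$ with $\|y\|\le\gamma$. For each $n$, the pairs $p_{n,N}$ remain within $\gamma_n$ of $p_{n,n}$ and converge to some $\bar p_n=(\bar x_n,\bar x_n^*)$. By (i), $r_n(\bar p_n-a_n)<\delta_n$ for $n\ge1$. It remains to show that $\bar p_n\in M_y$.

We have $\|y_N\|\le1$, $\|s_N^*\|\le1$ and, by (iii),
$$\sum_{n\le N}\varepsilon_n(1+\|p_{n,N}\|^2)\le3\sum_{n\le N}\varepsilon_n(1+\|p_{n,n}\|^2)\le6 .$$
Lemma 2 gives $\|y^*_{n,N}\|_Z\le10\kappa/\varepsilon_n$ for all $N\ge n$. Fix $n$, extend $y^*_{n,N}|_Z$ to $z_N^*\in Y^*$ with the same norm, and let $z^*$ be a weak$^*$ cluster point of $(z_N^*)$. For $(u,d,u^*,d^*)\in M$ we have $y_N-d\in Z$, and hence
$$\langle x^*_{n,N}-u^*,x_{n,N}-u\rangle+\langle z_N^*-d^*,y_N-d\rangle\ge0 .$$
Since $(z_N^*)$ is bounded and the other sequences converge in norm, the inequality passes to $(\bar x_n,y,\bar x_n^*,z^*)$. By maximality this element belongs to $M$. ∎

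## 4. The main result.

**Theorem 2.** *Let $X$ be a separable Banach space and $Y$ any Banach space. Let $M$ be a maximal monotone operator of type* (D) *on $X\times Y$ satisfying $(C.Q)$. There is a dense subset $G$ of $\operatorname{proj}_Y(\operatorname{dom}M)$ such that, for every $y\in G$:*

- (a) *$M_y$ is weakly essentially maximal;*
- (b) *if $X^*$ is separable, $M_y$ is essentially maximal and $\operatorname{cl}M_y$ is of type* (D).

*Proof.* Let $(e_j)$ be dense in $\mathbb B_X$. Let $|\cdot|_k$ be the norm whose unit ball is the closed absolutely convex hull of $k^{-1}\mathbb B_X\cup\{e_1,\dots,e_k\}$. Then $|\cdot|_1=\|\cdot\|$, $|x|_k\ge\|x\|$ on $X$, and
$$|x^*|_k=\max\{k^{-1}\|x^*\|,\ |\langle x^*,e_1\rangle|,\dots,|\langle x^*,e_k\rangle|\}.$$
Choose a countable dense set $X_0\subset X$. Choose a countable set $W\subset X^*$ whose intersection with each ball $m\mathbb B_{X^*}$, $m\ge1$ an integer, is weak$^*$ dense in that ball. If $X^*$ is separable, take $W$ norm dense as well.

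Apply Theorem 1 to all triples formed by a norm $|\cdot|_k$, a point of $X_0\times W$ and a positive rational number. We get a dense set $G$ such that, for $y\in G$,
$$\inf_{p\in M_y}r_k(p-a)=0\qquad\text{for all }k\ge1,\ a\in X_0\times W.\tag{9}$$

Fix $y\in G$ and $q=(v,v^*)\in(M_y)^\mu$. For $p\in M_y$, (2) gives
$$|p-a|_k^2\le4r_k(p-a)+8|a-q|_k^2.\tag{10}$$
Together with (9), this implies
$$\operatorname{dist}_k(q,M_y)\le4\operatorname{dist}_k(q,X_0\times W).\tag{11}$$

(a) If $\|v^*\|\le m$, then $\operatorname{dist}_k(q,X_0\times W)\le2m/k$. So there is $(x_k,x_k^*)\in M_y$ within $9m/k$ of $q$ for $|\cdot|_k$. Thus
$$\|x_k-v\|\le9m/k,\qquad\|x_k^*-v^*\|\le9m,\qquad|\langle x_k^*-v^*,e_j\rangle|\le9m/k\quad(j\le k).$$
Hence $x_k\to v$ in norm and $x_k^*\to v^*$ weak$^*$, that is, $q\in\operatorname{scl}M_y$.

(b) Inequality (11) with $k=1$ gives $q\in\operatorname{cl}M_y$. Now let $a\in X\times X^*$. Choose $a_i\in X_0\times W$ with $a_i\to a$, and $p_i\in M_y$ with $r(p_i-a_i)\to0$. By (10), with a fixed $q\in M_y$, the sequence $(p_i)$ is bounded. Therefore $r(p_i-a)\to0$, and $\operatorname{cl}M_y$ is of type (D) by Proposition 1(b). ∎

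**Corollary 1.** *Let $X$ be separable, let $S$ and $T$ be of type* (D) *on $X$ and $Y$, and let $A:X\to Y$ be linear and continuous. Assume that $D=\operatorname{dom}T-A(\operatorname{dom}S)$ has a closed affine hull. Then, for all $y$ in a dense subset of $D$, the operator*
$$x\mapsto S(x)+A^*T(Ax+y)$$
*is weakly essentially maximal. If $X^*$ is separable, it is essentially maximal and its closure is of type* (D).

*Proof.* The map $\Lambda(x,y)=(x,Ax+y)$ is an isomorphism, so $M=\Lambda^*(S\times T)\Lambda$ is of type (D). We have $\operatorname{proj}_Y(\operatorname{dom}M)=D$, and $M_y$ is the displayed operator. ∎

We turn to the composite functions studied in [10]. Let $Y_+\subset Y$ be a convex cone and $h:X\to Y\cup\{+\infty\}$ a $Y_+$-convex mapping. Functions composed with $h$ take the value $+\infty$ outside $\operatorname{dom}h$.

**Corollary 2.** *Let $X$ be separable, let $f\in\Gamma_0(X)$, and let $g\in\Gamma_0(Y)$ be $Y_+$-nondecreasing on $Y$. Assume that $\Phi(x,y)=f(x)+g(h(x)+y)$ is proper and lower semicontinuous, and that*
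$$D=\operatorname{dom}g-h(\operatorname{dom}f\cap\operatorname{dom}h)$$
*has a closed affine hull. Put*
$$R_y(x)=\bigcup_{y^*\in\partial g(h(x)+y)}\partial(f+y^*\circ h)(x).$$
*Then $\partial(f+g\circ(h+y))=\operatorname{scl}R_y$ for all $y$ in a dense subset of $D$. If $X^*$ is separable,* scl *may be replaced by* cl.

*Proof.* Let $(x,y)\in\operatorname{dom}\Phi$. Substitute $v=h(x')+y'$ in the subgradient inequality for $\Phi$. It shows that $(x^*,y^*)\in\partial\Phi(x,y)$ exactly when
$$\big[(f+y^*\circ h)(x')-(f+y^*\circ h)(x)-\langle x^*,x'-x\rangle\big]+\big[g(v)-g(h(x)+y)-\langle y^*,v-h(x)-y\rangle\big]\ge0$$
for all $x'$ and $v$. The variables are separated and each bracket takes the value zero, so both brackets must be nonnegative. Hence $(\partial\Phi)_y=R_y$.

Condition $(C.Q)$ holds with $D=\operatorname{proj}_Y(\operatorname{dom}\Phi)$, and $\operatorname{proj}_Y(\operatorname{dom}\partial\Phi)$ is dense in $D$ by [7]. For the parameters given by Theorem 2, the closure of $R_y$ is its only maximal monotone extension. But $\partial[\Phi(\cdot,y)]$ is such an extension. ∎

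The lower semicontinuity of $\Phi$ is automatic if $h$ is continuous on a closed domain. Taking $Y_+=\{0\}$ and $h$ linear gives the next statement, which contains (1).

**Corollary 3.** *Let $X^*$ be separable, let $f\in\Gamma_0(X)$ and $g\in\Gamma_0(Y)$, and let $A:X\to Y$ be linear and continuous. If $D=\operatorname{dom}g-A(\operatorname{dom}f)$ has a closed affine hull, then, for all $y$ in a dense subset of $D$,*
$$\partial\big(f+g(A\cdot+y)\big)=\operatorname{cl}\big[\partial f+A^*\partial g(A\cdot+y)\big].$$

In the following obstacle problem, no compatibility between the operator and the order is assumed.

**Corollary 4.** *Let $S$ be any maximal monotone operator on a separable space $L^2$. For all $\psi$ in a dense subset of $\operatorname{dom}S-L^2_+$, the operator $S+\partial\delta_{\{u\ge\psi\}}$ is essentially maximal. For each such $\psi$, the system*
$$w+\lambda\in u+S(u),\qquad u\ge\psi,\qquad\lambda\ge0,\qquad\lambda(u-\psi)=0$$
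*has a solution $(u,\lambda)\in L^2\times L^2$ for a dense set of $w\in L^2$.*

*Proof.* Use Corollary 1 with $T=\partial\delta_{L^2_+}$, $A=\mathrm{Id}$ and $y=-\psi$. Then apply Minty's surjectivity theorem to the closure. ∎

## 5. Comparison with other qualification conditions.

The conditions of [3, 4, 10] give an exact formula for a prescribed translation. Condition $(C.Q)$ keeps only the closedness part of the Attouch–Brézis condition, and gives a closure formula for a dense set of translations. We now examine how far its hypotheses are needed.

Our examples are functions $\Phi\in\Gamma_0(X\times Y)$. Each one is a problem of the form considered in Corollary 3, with $f=0$, $g=\Phi$ and $Ax=(x,0)$. It also gives a pure sum on $X\times Y$, with $f=\delta_{X\times\{0\}}$ and $g=\Phi$. In both cases the set of feasible translations is $X\times\operatorname{proj}_Y(\operatorname{dom}\Phi)$, and the formula at $(u,y)$ reduces to the formula for the section $(\partial\Phi)_y$.

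First, closedness of the affine hull is necessary, even for $X=\mathbb R$.

**Theorem 3.** *Let $X\neq\{0\}$, and let $D\subset Y$ be a nonempty closed convex set whose affine hull is not closed. There is $\Phi\in\Gamma_0(X\times Y)$ with $\operatorname{dom}\Phi=X\times D$ such that no section $(\partial\Phi)_y$ is weakly essentially maximal.*

*Proof.* We first construct three functions with domain $D$ and no common point of subdifferentiability.

Assume $0\in D$. Put $K=D\cap\mathbb B_Y$ and $V=\operatorname{span}D=\bigcup_m m(K-K)$, and let $W$ be the closure of $K-K$. Suppose that $W\supset\rho\mathbb B_{\overline V}$ for some $\rho>0$. By successive approximation, each element of $\frac\rho2\mathbb B_{\overline V}$ is then a sum $\sum_{i\ge1}2^{-i}(k_i-k_i')$ with $k_i,k_i'\in K$, and so belongs to $K-K$. This would make $V$ closed.

Hence the gauge of $W$ is unbounded on the unit sphere of $V$. It is also unbounded on the unit sphere of every relatively closed subspace of finite codimension in $V$, because such a subspace has a finite-dimensional topological complement. By induction and separation we can therefore choose unit vectors $u_n\in V$ and functionals $\ell_n\in Y^*$, $n\ge1$, with
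$$\ell_m(u_n)=0\ \ (m<n),\qquad\ell_n(u_n)\ge n,\qquad|\ell_n|\le2^{-n}\text{ on }K\cup\{u_1,\dots,u_{n-1}\}.$$
Indeed, if the last set lies in $RW$, take $u_n\in V\cap\bigcap_{m<n}\ker\ell_m$ of norm one outside $n2^nRW$, and separate it from that set.

Write $u_n=\lambda_n(c_n-c_n')$ with $c_n,c_n'\in K$, and let $c=\sum_n2^{-n-1}(c_n+c_n')\in K$. For each $n$ we have $c\pm tu_n\in K$ when $t$ is small. For $y\in D$ put
$$\tau(y)=\max\{t\in[0,\tfrac12]:\ y\in tc+(1-t)D\}.$$
The set of pairs $(y,t)$ involved is closed and convex, so $\tau$ is concave and upper semicontinuous. Define on $D$
$$f_i(y)=\sum_n|\ell_n(y)-i2^{-n}|\quad(i=1,2),\qquad f_3=\tfrac12(f_1+f_2)+2-\sqrt\tau,$$
and extend these functions by $+\infty$. They belong to $\Gamma_0(Y)$ and have domain $D$.

Let $y\in D$. If $\tau(y)=0$, then $\tau(y+t(c-y))\ge t$ for $0\le t\le\frac12$. So $f_3'(y;c-y)=-\infty$ and $\partial f_3(y)=\emptyset$.

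If $\tau(y)>0$, then for each $n$ we have $y\pm tu_n\in D$ when $t$ is small. For some $i\in\{1,2\}$, we have $\ell_n(y)\ne i2^{-n}$ for infinitely many $n$. For these $n$, a suitable sign and small $t>0$,
$$f_i(y\pm tu_n)-f_i(y)\le-tn+t\sum_{m>n}2^{-m}\le-t(n-1).$$
Thus $\partial f_i(y)=\emptyset$.

Now choose $e^*\in X^*\setminus\{0\}$ and set
$$\Phi(x,y)=\max\{f_1(y)+\langle e^*,x\rangle,\ f_2(y)-\langle e^*,x\rangle,\ f_3(y)\}.$$
Fix $y\in D$. Since $f_3(y)>\frac12(f_1+f_2)(y)$, each of the three terms is strictly the largest on a nonempty open set of points $x$. Suppose that the $i$-th term is strictly the largest at $x$, and that $(x^*,y^*)\in\partial\Phi(x,y)$. For $z\in D$, all the $f_j$ are continuous on the segment $[y,z]$. So, for small $t>0$,
$$t\langle y^*,z-y\rangle\le f_i(y+t(z-y))-f_i(y)\le t\,(f_i(z)-f_i(y)).$$
Hence $y^*\in\partial f_i(y)$. It follows that the domain of $(\partial\Phi)_y$ misses a nonempty open set. Yet its monotone extension $\partial[\Phi(\cdot,y)]$ has domain $X$. Finally, the sections with $y\notin D$ are empty. ∎

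Second, separability of $X^*$ is necessary for the norm closure. We use the following part of a theorem of Stegall [20]. *If $X$ is separable and $X^*$ is not, there are vectors $v_s\in2\mathbb B_X$, indexed by the finite binary words, and functionals $v_\omega^*$, indexed by $\omega\in\{0,1\}^{\mathbb N}$, with this property: $\langle v_\omega^*,v_s\rangle$ is within $\frac18$ of $1$ if $s$ is an initial segment of $\omega$, and within $\frac18$ of $0$ otherwise.*

**Theorem 4.** *For a Banach space $X$ the following are equivalent.*

- (a) *$X^*$ is separable.*
- (b) *For every Banach space $Y$ and every $\Phi\in\Gamma_0(X\times Y)$ such that $\operatorname{proj}_Y(\operatorname{dom}\Phi)$ has a closed affine hull, at least one section $(\partial\Phi)_y$ is essentially maximal.*

*Proof.* Theorem 2 gives (a)⇒(b). Suppose that $X^*$ is not separable. We shall choose a set $I$, partitioned into finitely or countably many blocks $I_n$, $n\ge1$, and vectors $v_i\in2\mathbb B_X$, $i\in I$. Let $Y=\ell^1(I)$, with unit vectors $\mathbf 1_i$. For $x^*\in X^*$ and $z\in\ell^1_+(I)$ put
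$$\beta_i(x^*)=\big(\langle x^*,v_i\rangle-\tfrac12\big)^+,\qquad\sigma(x^*,z)=\sum_nn^{-2}\Big(\sum_{i\in I_n}z_i\,\beta_i(x^*)^2\Big)^{1/2}.$$
The function $\sigma$ is finite. It is convex and weak$^*$ lower semicontinuous in $x^*$, and concave and continuous in $z$. Define
$$\Phi(x,z)=\sup_{x^*}\{\langle x^*,x\rangle-\sigma(x^*,z)\}\quad\text{if }z\ge0,$$
and $\Phi(x,z)=+\infty$ otherwise. Then $\Phi\in\Gamma_0(X\times Y)$. For $z\ge0$ we have $\Phi(0,z)=0$ and $\Phi(\cdot,z)^*=\sigma(\cdot,z)$. In particular $\operatorname{proj}_Y(\operatorname{dom}\Phi)=\ell^1_+(I)$, whose affine hull is $Y$.

If $(x^*,z^*)\in\partial\Phi(x,z)$, taking conjugates in the first variable gives
$$\sigma(x^*,z+t\mathbf 1_i)-\sigma(x^*,z)\le t\|z^*\|\qquad(i\in I,\ t>0).\tag{12}$$
On the other hand, $\sigma(\cdot,z)$ is finite, so the range of $\partial[\Phi(\cdot,z)]$ is norm dense in $X^*$ by [7]. It therefore suffices to find, for each $z\ge0$, an open ball of functionals $x^*$ for which (12) holds with no $z^*$.

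*Case 1: $X$ is not separable.* Take one block $I=I_1=\omega_1$. By transfinite induction choose $v_i\in2\mathbb B_X$ and $v_i^*\in X^*$ with $\langle v_i^*,v_i\rangle=1$ and $\langle v_i^*,v_j\rangle=0$ for $j<i$. Given $z$, take $i$ above its countable support. If $\|x^*-v_i^*\|<\frac1{16}$, then $\beta_j(x^*)=0$ for $j<i$ and $\beta_i(x^*)\ge\frac14$. The left side of (12) is at least $\sqrt t/4$, so (12) fails for small $t$.

*Case 2: $X$ is separable.* Take $I_n=\{0,1\}^n$ and Stegall's vectors. For the uniform measure on $\{0,1\}^{\mathbb N}$,
$$\int\sum_n2^nz_{\omega|n}\,d\omega=\|z\|_1<\infty .$$
So some $\omega$ satisfies $z_{\omega|n}\le2^{-n}$ for all large $n$. If $\|x^*-v_\omega^*\|<\frac1{16}$, then $\beta_s(x^*)\ge\frac14$ for the initial segments $s$ of $\omega$, and $\beta_s(x^*)=0$ for all other $s$. Take $i=\omega|n$ and $t=3\cdot2^{-n}$. For large $n$, the left side of (12) is at least
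$$\frac{\sqrt{z_i+t}-\sqrt{z_i}}{4n^2}\ge\frac{2^{-n/2}}{4n^2}.$$
This would force $\|z^*\|\ge2^{n/2}/(12n^2)$ for all large $n$, which is impossible. ∎

Third, the closure cannot be omitted, whatever the translation.

**Proposition 2.** *Let $X=Y=\ell^2(I)$, and let $\Phi$ be the indicator function of $\{(x,z):x_i^2\le z_i\text{ for all }i\}$. Then $(C.Q)$ holds for $\partial\Phi$. If $I=\mathbb N$, no section of $\partial\Phi$ is maximal monotone. If $I$ is uncountable, no section is weakly essentially maximal.*

*Proof.* The projection of $\operatorname{dom}\Phi$ is $\ell^2_+(I)$, which gives $(C.Q)$. If $(x^*,z^*)\in\partial\Phi(x,z)$, each $(x_i^*,z_i^*)$ is normal to the epigraph of the parabola at $(x_i,z_i)$. Hence
$$|x_i^*|\le2\|z^*\|\sqrt{z_i}.\tag{13}$$
Let $z\ge0$. If $I=\mathbb N$, choose distinct indices $i_k$ with $z_{i_k}\le4^{-k}$. Then $x^*=\sum_kk^{-1}\mathbf 1_{i_k}$ is a subgradient of $\Phi(\cdot,z)$ at $x=\sum_k\sqrt{z_{i_k}}\,\mathbf 1_{i_k}$, and it violates (13) for every $z^*$.

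If $I$ is uncountable, then $z_i=0$ for some $i$. The pair $(0,\mathbf 1_i)$ belongs to $\partial[\Phi(\cdot,z)]$, while $x_i^*=0$ throughout $\operatorname{scl}(\partial\Phi)_z$ by (13). ∎

*Remark 1.* The good translations need not be generic in the sense of Baire. On $\ell^2$ take $f=\delta_{\{0\}}$, and $g(z)=-\sum_n2^{-n}\sqrt{z_n}$ with domain $\ell^2_+$. Formula (1) holds at $y\in\ell^2_+$ exactly when $\partial g(y)\neq\emptyset$, that is, when $\sum_n4^{-n}/y_n<\infty$. This set is meagre in $\ell^2_+$.

*Remark 2.* Unlike the exact formulas of [10], Corollary 3 does not extend to all Fréchet spaces $Y$. On $Y=\mathbb R^{\mathbb N}$ take $g(y)=\sum_n2^{-n}e^{-y_n}$ with domain $\mathbb R_+^{\mathbb N}$. Every coordinate of a subgradient would be negative, whereas elements of $Y^*$ have finite support. So $\partial g$ is empty, and the formula fails for every feasible translation with $X=\mathbb R$, $f=0$ and $A=0$.

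*Remark 3.* The preprint [23, Corollary A.3] reports a maximal monotone operator $S$ on $\ell^1$, an open half-space $U$ meeting $\operatorname{dom}S$, and a pair $(v,v^*)\notin S$ with $v\in U$ that is monotonically related to the part of $S$ over $U$. Granting that example, type (D) cannot simply be dropped from Corollary 1. Indeed, let $C\subset U$ be a closed half-space whose interior contains $v$ and meets $\operatorname{dom}S$. Then $(v,v^*)$ belongs to $(S+\partial\delta_C)^\mu$ but not to $\operatorname{scl}(S+\partial\delta_C)$. This excludes a nonempty open set of feasible translations. Nothing above depends on this remark.

**Résumé substantiel en français.** La condition d'Attouch–Brézis exige que la différence des domaines ait une enveloppe affine fermée et que l'origine appartienne à son intérieur algébrique relatif. Nous étudions ce que donne la première exigence seule.

Soient $X$ et $Y$ deux espaces de Banach, $X^*$ étant séparable. Soient $S$ et $T$ des opérateurs maximaux monotones de type (D) sur $X$ et $Y$, et $A:X\to Y$ linéaire continu. Si $D=\operatorname{dom}T-A(\operatorname{dom}S)$ a une enveloppe affine fermée, l'adhérence du graphe de $S+A^*T(A\cdot+y)$ est maximale monotone pour tout $y$ d'une partie dense de $D$. Une formule analogue vaut pour le sous-différentiel des fonctions convexes $f+g\circ(h+y)$, sous une hypothèse de semi-continuité inférieure conjointe. Sous sa forme paramétrique, le résultat caractérise les espaces à dual séparable ainsi que les convexes fermés d'enveloppe affine fermée. L'adhérence ne peut pas être supprimée, même dans $\ell^2$.
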